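\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Kolmogorov--Arnold networks that are universal in every $L^p$ but not in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ismailov proved that deep Kolmogorov--Arnold Networks (KANs) with edge
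functions $0$, $1$, $t$, $-t$, $t/2$ and one continuous nonpolynomial
function $\sigma$ are universal. Without the map $t/2$, universality can
fail for arithmetic reasons, and these are visible on two points. Is every
failure visible on a finite set, or at least in the mean? We show that it
is not. We construct a bounded, uniformly continuous $\sigma$ such that
KANs with edge functions $0,1,t,-t,\sigma$ are dense in $L^p(\mu)$ for
every compactly supported finite measure $\mu$ and every $p<\infty$. Yet,
with no restriction on depth or width, the only H\"older continuous
functions that they approximate uniformly on a cube are the affine
functions with integer slopes. Allowing arbitrary real biases and input
weights adds only affine functions to this list. Such a $\sigma$ must be
irregular: if $\sigma$ is non-affine and H\"older continuous with exponent
greater than $1/2$ on some interval, then two-point sets decide
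universality.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold Network (KAN) \cite{Liu} carries a univariate function
on each edge and adds the incoming values at each node. The design goes
back to Kolmogorov's theorem \cite{Kolmogorov}, by which every continuous
function on a cube is a superposition of continuous univariate functions
and addition. In that theorem the outer functions depend on the target.
When the edge functions come from a fixed list, exact representation gives
way to approximation, and one asks which lists suffice.

\begin{definition}
Let $\mathcal E\subset C(\R)$. A \emph{KAN with $L$ hidden layers and edge
functions in $\mathcal E$} computes, for $x\in\R^n$,
\[
h^{(0)}_j=x_j,\qquad
h^{(\ell)}_k=\sum_j\psi^{(\ell)}_{kj}\bigl(h^{(\ell-1)}_j\bigr)
\quad(1\le\ell\le L),\qquad
F(x)=\sum_k\phi_k\bigl(h^{(L)}_k\bigr),
\]
where the layers have arbitrary finite widths and
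$\psi^{(\ell)}_{kj},\phi_k\in\mathcal E$. For a compact set
$K\subset\R^n$, the restrictions to $K$ of all such $F$, of all depths,
form the class $\mathcal K_{\mathcal E}(K)$. We call $\mathcal E$
\emph{universal} if this class is dense in $C(K)$ for all $n$ and $K$.
\end{definition}

Ismailov \cite[Theorem~5.1]{Ism1} proved that the affine functions together
with one continuous function $\sigma$ are universal exactly when $\sigma$
is non-affine. For nonpolynomial $\sigma$ he showed that the five affine
functions $0,1,t,-t,t/2$ are enough \cite[Theorem~6.1]{Ism1}. In
\cite{Ism2} he replaced them, for superpositions without a layer structure,
by the single function $1-t/2$, and noted that the method does not cover
the slopes $\pm1$. A factor $1/2$, in the weights or in the activation, is
also present in the quantized networks of Beknazaryan \cite{Bek} and of
G\"unt\"urk and Li \cite{GL}.

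The map $t/2$ makes the closure of the network class a vector space. For
vector spaces, the Hahn--Banach and Riesz theorems show that density in
$C(K)$ is equivalent to density in $L^1(\mu)$ for all finite measures $\mu$
on $K$. Let us remove this map and put
\[
\mathcal Z_\sigma(K)=\mathcal K_{\{0,\,1,\,t,\,-t,\,\sigma\}}(K).
\]
Zero and identity edges allow subnetworks to run in parallel. Hence
$\mathcal Z_\sigma(K)$ is the smallest additive group of functions that
contains $1,x_1,\dots,x_n$ and is closed under $f\mapsto\sigma\circ f$.

This group need not be dense. If $\sigma(t)=t^2$ or $\sigma(t)=\max(t,0)$,
then $F(0)\in\Z$ for every network $F$. If $\sigma$ has period $1$, then
$F(1)-F(0)\in\Z$. Both failures can be seen on two points. This suggests
the following question.

\begin{quote}
\emph{Suppose that these networks fit all finite data sets to any accuracy,
or even that they are dense in every $L^p(\mu)$. Are they universal?}
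\end{quote}

Our main result (Theorem~\ref{thm:main}) gives a negative answer. There is
a bounded, uniformly continuous $\sigma$ for which three hidden layers give
density in every $L^p(\mu)$, while no network of any depth approximates
$x/2$ on $[0,1]$ with error less than $1/64$. On a cube, however small, the
only H\"older continuous functions in the closure of $\mathcal Z_\sigma$
are $m\cdot x+b$ with $m\in\Z^n$. Restoring the one edge function $t/2$
enlarges the closure to all of $C(K)$. For comparison, we first check that
the answer is affirmative when $\sigma$ has a little regularity on some
interval (Theorem~\ref{thm:regular}).

The negative part concerns a wider class. By a \emph{network with integer
weights} we mean a function $F$ given by
\begin{equation}\label{eq:net}
\begin{gathered}
y_j=\sigma(u_j),\qquad u_j=\ell_j(x)+\sum_{i<j}c_{ji}\,y_i
\qquad(1\le j\le N),\\
F=\ell(x)+\sum_{j=1}^N c_j\,y_j,
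\end{gathered}
\end{equation}
where $c_{ji},c_j\in\Z$ and $\ell_j,\ell$ are arbitrary real affine
functions. Consider a KAN in which each edge function is $\sigma$ or is
affine with integer slope. Listing its $\sigma$-edges layer by layer puts
it in the form \eqref{eq:net}, with $\ell(x)=m\cdot x+b$ and $m\in\Z^n$.
Multilayer perceptrons and residual networks with integer weights and real
biases also have this form.

Three lines of earlier work are close to our question. De~Leeuw and
Katznelson \cite{dLK} proved that a closed subspace of $C(K)$ which
contains the constants, separates points, and is stable under a non-affine
continuous function equals $C(K)$. Our example shows that this fails for
closed subgroups, even for those dense in every $L^p(\mu)$. Additive groups
and semigroups in Banach spaces are known to behave differently from
subspaces; see Banaszczyk \cite{Ban} for weakly dense closed subgroups, and
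Borodin and Shklyaev \cite{BS} for sums of shifts of one function. Those
sets are generated by addition alone, whereas the difficulty here lies in
compositions of unbounded depth. Finally, Cheng, Li, Lin and Shen
\cite{CLLS} showed that interpolation does not imply approximation for
flows of control systems. Their obstruction is conservation of volume, and
it already prevents approximation in $L^p$.

The proof draws on two classical ideas. One is that lacunary series can
trace space-filling curves, as in Salem and Zygmund \cite{SZ}. The other is
the Kantorovich--Rubinstein duality for transportation costs, which on
integer vectors underlies the Graev metric of a free abelian group.

\section{Universality with a regular edge function}

This section shows that two-point sets decide universality under a mild
assumption on $\sigma$. We start with a random rounding lemma, in the
spirit of the results surveyed in \cite{BS}. It will be needed again in
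Section~\ref{sec:construction}.

\begin{lemma}\label{lem:round}
Let $I$ be a compact interval, let $h>0$, and let $g$ be H\"older
continuous with exponent $\alpha>1/2$ on $I+[0,h]$. For every
$\theta\in\R$, the function $\theta\,(g(t+h)-g(t))$ is a uniform limit on
$I$ of finite sums of functions $g(t+b)-g(t+b')$ with $b,b'\in[0,h]$.
\end{lemma}

\begin{proof}
After splitting off the integer part, we may assume $0\le\theta\le1$. Let
$X_1,\dots,X_N\in\{0,1\}$ be independent with mean $\theta$, and put
\[
\Delta_i(t)=g\Bigl(t+\frac{ih}{N}\Bigr)-g\Bigl(t+\frac{(i-1)h}{N}\Bigr),
\qquad Y(t)=\sum_{i=1}^N(X_i-\theta)\Delta_i(t).
\]
Fix $\eta>0$. Since $\sum_i\Delta_i(t)^2=O(N^{1-2\alpha})$, Hoeffding's
inequality bounds the probability that $|Y(t)|>\eta$ by
$2\exp(-c\eta^2N^{2\alpha-1})$ with $c>0$. For large $N$, some outcome
therefore satisfies $|Y|\le\eta$ on a grid of mesh $N^{-2}$ in $I$. Between
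grid points $Y$ changes by $O(N^{1-2\alpha})$. Thus $\sum_iX_i\Delta_i$ is
the required approximation.
\end{proof}

\begin{theorem}\label{thm:regular}
Let $\sigma\in C(\R)$ be non-affine and H\"older continuous with exponent
$\alpha>1/2$ on some interval. Then $\{0,1,t,-t,\sigma\}$ is universal if
and only if $\mathcal Z_\sigma(K)$ is dense in $C(K)$ for every two-point
set $K\subset\R$.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Let $K\subset\R^n$ be compact, and let
$\mathcal G$ be the closure of $\mathcal Z_\sigma(K)$. It is a group stable
under $\sigma$. It contains all constants, because the values $F(0)$ of
scalar-input networks are dense in $\R$. The set
$\mathcal V=\{f:\R f\subset\mathcal G\}$ is a closed subspace containing
the constants.

We first show that small elements of $\mathcal G$ lie in $\mathcal V$.
Choose a compact interval $I$ and $h>0$ such that $\sigma$ is
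$\alpha$-H\"older on $I+[0,h]$ and $g(t)=\sigma(t+h)-\sigma(t)$ is
nonconstant on $I$. By Lemma~\ref{lem:round}, $g\circ f\in\mathcal V$
whenever $f\in\mathcal G$ takes values in $I$. Choose a smooth $\psi$,
supported in the interior of $I$, with $-\int g\psi'=1/2$. Then
\[
v(t)=\int\bigl(g(t+b)-g(b)\bigr)\psi(b)\,db
\]
satisfies $v(0)=0$ and $v'(0)=1/2$. So there is $r>0$ such that
$|t-2v(t)|\le|t|/2$ for $|t|\le r$, and $v\circ f\in\mathcal V$ for all
$f\in\mathcal G$ with $\|f\|\le r$. For such $f$, put $f_0=f$ and
$f_{i+1}=f_i-2v\circ f_i$. Then $f_i\in\mathcal G$ and
$\|f_i\|\le2^{-i}r$, whence $f=2\sum_iv\circ f_i\in\mathcal V$.

If $f\in\mathcal G$ and $w\in\mathcal V$, then
$\sigma\circ(f+w)-\sigma\circ f\in\mathcal V$, since subdividing the
segment from $f$ to $f+w$ writes this function as a sum of small elements
of $\mathcal G$. In particular, $\mathcal V$ is stable under $\sigma$. By
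\cite[Theorem~5.1]{Ism1} it is then stable under $t\mapsto t^2$, so it is
an algebra.

Suppose that $\mathcal V$ does not separate two distinct points
$x,x'\in K$. Taking $w$ constant gives
$\sigma(s+b)-\sigma(s)=\sigma(s'+b)-\sigma(s')$ for all $b$ and all pairs
$(s,s')=(f(x),f(x'))$ with $f\in\mathcal G$. These pairs are dense in
$\R^2$ by hypothesis, so $\sigma$ is affine, a contradiction. The
Stone--Weierstrass theorem now gives $\mathcal V=C(K)$.
\end{proof}

\section{Construction of an irregular edge function}\label{sec:construction}

In this section we define the function $\sigma$ used in the rest of the
paper. Its building blocks take nearly arbitrary prescribed values along
any small family of separated lines.

\begin{lemma}\label{lem:pattern}
Let $P\ge1$, $M\in\mathbb N$, $\gamma,\eta\in(0,1)$ and
$\zeta\in\mathbb C$. There is a $P$-periodic Lipschitz function
$\varphi:\R\to[0,1]$ with
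\[
\int_0^P\varphi(t)\,dt\le\eta,\qquad
\int_0^P\varphi(t)e^{-2\pi it/P}\,dt\ne\zeta,
\]
and with the following property. Suppose that at most $M$ triples
$(s_j,\lambda_j,t_j)$ are given, where the $s_j$ are pairwise at distance
at least $\gamma$ modulo $P$, $\gamma\le|\lambda_j|\le1$, and
$t_j\in[0,1]$. Then there is $z\in[0,\gamma]$ such that
\[
|\varphi(s_j+\lambda_jz)-t_j|\le\gamma\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $R$ be a large integer, $h=P/R$ and $\beta=\eta/P$. Give the nodes
$0,h,\dots,(R-1)h$ independent values, each equal to $0$ with probability
$1-\beta$ and uniform on $[0,1]$ otherwise. Let $\varphi$ be the periodic
piecewise linear interpolant. Its integral over a period has mean $\eta/2$,
so the first condition holds with probability at least $1/2$. The Fourier
coefficient is a linear combination of the node values with nonzero
coefficients, so the second condition fails with probability at most
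$(1-\beta)^R$.

Among the admissible families of triples, choose a net of $O(R^{2M})$
families which approximates every admissible family within $h/2$ in each
$s_j$ (modulo $P$) and each $\lambda_j$, and within $\gamma/2$ in each
$t_j$. Fix a family in the net and put $z_i=5ih/\gamma$ for
$1\le i\le\gamma^2/(20h)$. Since $z_i\le\gamma/4$, the points
$s_j+\lambda_jz_i$ are pairwise at least $5h$ apart modulo $P$ when $R$ is
large.

Let $E_i$ be the event that, for every $j$, all nodes within $2h$ of
$s_j+\lambda_jz_i$ have values within $\gamma/2$ of $t_j$. These events are
independent, and each has probability at least $(\beta\gamma/2)^{5M}$. The
probability that none occurs is thus exponentially small in $R$. If $E_i$
occurs, then $z=z_i$ works for every family approximated by the fixed one.
A union bound over the net finishes the proof.
\end{proof}

For $q\ge1$ put
\[
a_q=2^{-q},\qquad M_1=2,\qquad M_{q+1}=(2^{q+2}M_q)^2 .
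\]
We define $2^q$-periodic Lipschitz functions $\sigma_q:\R\to[0,a_q]$
recursively, and write $\tau_q=\sigma_1+\dots+\sigma_q$. Let $\eta_1=1/2$.
Stage $q$ has three steps.

\medskip
\emph{Step 1.} Choose $\kappa_q>0$ so small that
\begin{equation}\label{eq:kappa}
100M_{q+1}\kappa_q\le1,\qquad
4\kappa_q\le\delta_{q-1,L_{q-1}},\qquad
2^{q+2}\Lambda_{q-1}\kappa_q\le1 .
\end{equation}
The last two conditions refer to the previous stage and are omitted for
$q=1$. Put $\eps_q=\kappa_q^2$, and choose an integer
$L_q\ge M_{q+1}^2/\eps_q$.

\medskip
\emph{Step 2.} Put $\delta_{q,0}=\eps_q$. For $k=1,\dots,L_q$, take
$\varphi_{q,k}$ from Lemma~\ref{lem:pattern} with $P=2^q$, $M=M_{q+1}$,
$\eta=\eta_q$ and $\gamma=\gamma_{q,k}:=\delta_{q,k-1}^5$. Then choose
$\delta_{q,k}>0$ with
\begin{equation}\label{eq:delta}
\delta_{q,k}\le\gamma_{q,k},\qquad
\Lip(\varphi_{q,k})\,\delta_{q,k}\le\eps_q .
\end{equation}
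Set
\[
\sigma_q=\frac{a_q}{L_q}\sum_{k=1}^{L_q}\varphi_{q,k}.
\]
For $k=L_q$ we use the parameter $\zeta$ to ensure that
$\int_0^{2^q}\tau_q(t)e^{-2\pi it/2^q}dt\ne0$. Let $\Lambda_q\ge1$ be a
common Lipschitz constant of $\sigma_q$ and $\tau_q$.

\medskip
\emph{Step 3.} Choose $B_q\ge1$ and real numbers $b_{q,i},b'_{q,i}$ such
that
\begin{equation}\label{eq:cos}
\biggl|\sum_{i=1}^{B_q}\bigl(\tau_q(t+b_{q,i})-\tau_q(t+b'_{q,i})\bigr)
-\frac1q\cos\frac{2\pi t}{2^q}\biggr|\le\frac1{q^2}\qquad(t\in\R).
\end{equation}
This is possible. By Lemma~\ref{lem:round}, the uniform closure of such
sums contains the closed linear span of the functions
$\tau_q(t+h)-\tau_q(t)$, $h>0$. Integrating these over $0\le h\le2^q$
against $\cos(2\pi h/2^q+\beta)$, for a suitable $\beta$, gives a nonzero
multiple of $\cos(2\pi t/2^q)$. Finally, put
$\eta_{q+1}=\min\{\eta_q,(qB_q)^{-q}\}$.

\medskip
Having completed all stages, define
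\begin{equation}\label{eq:sigma}
\tau=\sum_{q\ge1}\sigma_q,\qquad \sigma=\tau+c_0,
\end{equation}
where the constant $c_0$ makes $\sigma(0)$ irrational. The series converges
uniformly, so $\sigma$ is bounded and uniformly continuous.

\section{Universality in the mean}

We now prove the positive half of the main result. It holds because the
later terms of \eqref{eq:sigma} are very small on average.

\begin{theorem}\label{thm:mean}
Let $\sigma$ be given by \eqref{eq:sigma}. Let $\mu$ be a finite Borel
measure on a compact set $K\subset\R^n$, and let $1\le p<\infty$. Then KANs
with three hidden layers and edge functions $0,1,t,-t,\sigma$ are dense in
$L^p(\mu)$.
\end{theorem}

\begin{proof}
The first hidden layer can hold any number of copies of
$x_1,\dots,x_n,1,0$. The second can then compute $m\cdot x+k+l\sigma(0)$
for any $m\in\Z^n$, $k\in\Z$ and integer $l\ge0$. The third applies
$\sigma$, and the output adds the results with signs. The numbers
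$k+l\sigma(0)$ are dense in $\R$. Hence the closure of these networks
contains the closed subgroup $\mathcal H$ of $L^p(\mu)$ generated by all
$\sigma(m\cdot x+b)$ with $m\in\Z^n$ and $b\in\R$.

Fix $\theta,\beta\in\R$ and a vector $\omega$ with dyadic rational
coordinates. For large $q$ we have $2^q\omega\in\Z^n$. For $s\in[0,1]$ put
$t=2^q(\omega\cdot x+\beta)+s$ and
\[
F_{q,s}(x)=\lfloor\theta q\rfloor\sum_{i=1}^{B_q}
\bigl(\tau(t+b_{q,i})-\tau(t+b'_{q,i})\bigr).
\]
The constant $c_0$ cancels in differences, so $F_{q,s}\in\mathcal H$. Let
$\widetilde F_{q,s}$ be the same expression with $\tau_q$ in place of
$\tau$. By \eqref{eq:cos},
$\widetilde F_{q,s}(x)\to\theta\cos2\pi(\omega\cdot x+\beta)$ uniformly in
$x$ and $s$.

We have $0\le\tau-\tau_q\le1$, and the integral of $\tau-\tau_q$ over any
unit interval is at most $\eta_{q+1}$. Minkowski's inequality and Fubini's
theorem give
\[
\Bigl(\int_0^1\|F_{q,s}-\widetilde F_{q,s}\|_{L^p(\mu)}^p\,ds\Bigr)^{1/p}
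\le2(|\theta|q+1)B_q\,(qB_q)^{-q/p}\mu(K)^{1/p}\longrightarrow0 .
\]
Choosing a suitable $s$ for each $q$, we obtain
$\theta\cos2\pi(\omega\cdot x+\beta)\in\mathcal H$. Finite sums of these
functions are dense in $C(K)$ by the Stone--Weierstrass theorem, and hence
in $L^p(\mu)$.
\end{proof}

Taking $\mu$ to be a counting measure shows that these networks fit every
finite data set to any accuracy.

\section{Deep networks with small oscillation}

In this section $n=1$, and all intervals are compact. We write
$\osc_Jf=\max_Jf-\min_Jf$. A subset of $\R^d$ is called
\emph{$\kappa$-convex} if every point of its convex hull lies within
$\kappa$ of the set in the maximum norm. Our aim is the following theorem,
in which no constant depends on the size of the network.

\begin{theorem}\label{thm:convex}
Let $\sigma$ be given by \eqref{eq:sigma}, and let $F$ be a network
\eqref{eq:net} with $\ell(x)=mx+b$. Let $J$ be an interval with $|J|\le1$,
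and suppose that $\osc_JF<a_{q+3}$ for some $q\ge1$. Then the graph of $F$
over $J$ is $2\kappa_{q+1}$-convex, and
\begin{equation}\label{eq:slope}
|m|\,|J|\le\osc_JF+2\kappa_{q+1}.
\end{equation}
\end{theorem}

The plan is as follows. Values of $\sigma$ at separated arguments can be
made to line up, and nonzero integer coefficients cannot be small. A sum
with small oscillation therefore consists, at each scale, of a few terms
and of pairs that nearly cancel. The danger is that the arguments in deep
layers depend on $\sigma$ and might avoid the points where the values line
up. We exclude this by showing that their joint range is nearly convex, so
that it nearly contains a segment to which Lemma~\ref{lem:pattern} applies.
The two facts are proved together, from fine scales to coarse ones.

Fix the network. After changing its biases, we may assume that it uses
$\tau$ in place of $\sigma$. By a \emph{form} we mean one of the finitely
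many expressions $x$, $F$, $u_j$, $u_i-u_j$. Each form is written as
\[
w=mx+b+\sum_{j=1}^Nc_jy_j,\qquad m,b\in\R,\quad c\in\Z^N,
\]
with its own $m$, $b$ and $c$. Let $Q$ be so large that
$\|c\|_1\le2^{Q-1}$ for all forms. We \emph{truncate} the network by
setting
\[
y_j=\tau_{Q+N-j}(u_j),\qquad j=1,\dots,N.
\]
Until the proof of Theorem~\ref{thm:convex}, all forms are evaluated in the
truncated network.

Put $G_q=\{j:Q+N-j\ge q\}$. This set contains all indices if $q\le Q$, and
it is empty if $q\ge Q+N$. Since $u_j$ involves only $y_i$ with $i<j$,
\begin{equation}\label{eq:acyclic}
\text{if $j\in G_q$, then $u_j$ involves only $y_i$ with $i\in G_{q+1}$.}
\end{equation}
We split each form into scales:
\[
w_q=\sum_{j\in G_q}c_j\sigma_q(u_j),\qquad
w_{\ge q}=mx+b+\sum_{r\ge q}w_r .
\]

Let $|t|_q=\dist(t,2^q\Z)$ and $\|u\|_{q,J}=\max_{x\in J}|u(x)|_q$. Define
$D_q(w,J)$ as the maximum of $\sum_{j\in G_q}c_j\xi_j$ over all real
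vectors $\xi$ with
\begin{equation}\label{eq:feasible}
|\xi_j|\le\min\Bigl\{1,\frac{\osc_Ju_j}{\eps_q}\Bigr\},\qquad
|\xi_i-\xi_j|\le\frac{\|u_i-u_j\|_{q,J}}{\eps_q}\qquad(i,j\in G_q).
\end{equation}
Let $e_j$ be the coordinate vectors. Call the right-hand sides in
\eqref{eq:feasible} the \emph{costs} of $\pm e_j$ and of $e_i-e_j$,
respectively. By linear programming duality, $D_q(w,J)$ is the least cost
of a nonnegative combination of these vectors equal to $(c_j)_{j\in G_q}$.
The matrix with these columns is totally unimodular, so the polyhedron of
such combinations has integer vertices \cite[Chapter~19]{Schrijver}. Thus
$D_q(w,J)$ is the least total cost of writing $(c_j)_{j\in G_q}$ as a
\emph{sum} of vectors $\pm e_j$ and $e_i-e_j$, with repetitions allowed.
The minimum may be taken over a finite list of sums independent of $J$.
Consequently,
\[
S_q(w,J)=|m|\,|J|+\sum_{r\ge q}a_rD_r(w,J)
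\]
is continuous in the endpoints of $J$. It is monotone in $J$, vanishes when
$J$ is a point, and satisfies $S_{q+1}\le S_q$.

\begin{lemma}\label{lem:split}
Let $w$ be a form, $J$ an interval and $q\ge1$.
\begin{itemize}
\item[(i)] If $D_q(w,J)<1$ and $g$ is $2^q$-periodic and
$\Lambda$-Lipschitz, then
$\osc_J\sum_{j\in G_q}c_jg(u_j)\le2\Lambda\eps_q$.
\item[(ii)] If $S_q(w,J)\le1$, then $(c_j)_{j\in G_q}=c'+c''$, where $c'$
is an integer vector with $\|c'\|_1\le2^{q+2}$, and
\[
\osc_J\sum_jc''_j\sigma_q(u_j)\le\kappa_{q+1},\qquad
a_q\Bigl|\sum_jc''_j\xi_j\Bigr|\le\kappa_{q+1}
\]
for every $\xi$ satisfying \eqref{eq:feasible}.
\item[(iii)] If $S_q(w,J)\le1$, then $\osc_Jw_{\ge q}\le5$.
\end{itemize}
\end{lemma}

\begin{proof}
A vector of cost $\beta<1$ is either $\pm e_j$ with
$\osc_Ju_j=\beta\eps_q$, or $e_i-e_j$ with
$\|u_i-u_j\|_{q,J}=\beta\eps_q$. Its contribution to $\sum c_jg(u_j)$ has
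oscillation at most $2\Lambda\beta\eps_q$. Summing over an optimal sum
gives (i).

In (ii), take $c''=0$ if $q\ge Q$. If $q<Q$, then $G_q=G_{q+1}$ and
$D_{q+1}(w,J)\le2^{q+1}$. In an optimal sum for $D_{q+1}$, collect the
vectors of cost at least $1$ in $c'$ and the others in $c''$. There are at
most $2^{q+1}$ of the former, so $\|c'\|_1\le2^{q+2}$. By the preceding
paragraph and the inequality $|t|_q\le|t|_{q+1}$, the two quantities in
(ii) are at most $2^{q+2}\Lambda_q\eps_{q+1}$ and $2\eps_{q+1}/\eps_q$.
Both are at most $\kappa_{q+1}$ by \eqref{eq:kappa}.

For (iii), let $q\le r<Q$ and $x,x'\in J$. Since
$\Lambda_r\eps_{r+1}\le a_r$, the numbers
$\xi_j=(\sigma_r(u_j(x))-\sigma_r(u_j(x')))/(2a_r)$ satisfy
\eqref{eq:feasible} at level $r+1$. Hence
$\osc_Jw_r\le4a_{r+1}D_{r+1}(w,J)$. The terms with $r\ge Q$ contribute at
most $\sum_{r\ge Q}a_r\|c\|_1\le1$. Therefore
$\osc_Jw_{\ge q}\le4S_q(w,J)+1$.
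\end{proof}

The core of the argument is the following pair of statements.

\begin{proposition}\label{prop:core}
Let $q\ge1$. For every interval $J$ and every set $W$ of at most $M_q$
forms with $S_q(w,J)\le1$ for $w\in W$:
\begin{itemize}
\item[$(C_q)$] the image of $J$ under $x\mapsto(w_{\ge q}(x))_{w\in W}$ is
$\kappa_q$-convex;
\item[$(O_q)$] $\osc_Jw_{\ge q}\ge S_q(w,J)-\kappa_q$ for every $w\in W$.
\end{itemize}
\end{proposition}

The proof is by downward induction on $q$ and uses two lemmas. The first
says that a form with small oscillation has almost constant coarse scales.

\begin{lemma}\label{lem:small}
Assume $(O_{q+1})$. Let $w$ be a form involving only $y_j$ with
$j\in G_{q+1}$, and let $\osc_Jw\le a_{q+3}$. Then
\[
S_{q+1}(w,J)\le a_{q+2},\qquad \osc_J(w-w_{\ge q+1})\le\kappa_{q+1}.
\]
\end{lemma}

\begin{proof}
We have $w-w_{\ge q+1}=\sum_jc_j\tau_q(u_j)$. On any interval $I$ with
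$S_{q+1}(w,I)\le a_{q+2}$ we have $D_{q+1}(w,I)\le1/2$. By
Lemma~\ref{lem:split}(i), the oscillation of this sum on $I$ is then at
most $2\Lambda_q\eps_{q+1}\le\kappa_{q+1}$. So it suffices to prove the
first inequality. If it fails, continuity gives $I\subset J$ with
$S_{q+1}(w,I)=a_{q+2}$. Then $(O_{q+1})$ and \eqref{eq:kappa} yield
$\osc_Iw\ge a_{q+2}-2\kappa_{q+1}>a_{q+3}$, a contradiction.
\end{proof}

The second lemma prescribes the values at scale $q$ while nearly preserving
the sum of all finer scales. In this lemma and in the induction step, we
abbreviate $\eps=\eps_q$, $M=M_{q+1}$, $L=L_q$, and drop the index $q$ from
$\varphi_{q,k}$, $\gamma_{q,k}$, $\delta_{q,k}$. Note that
$\eps\le(100M)^{-2}$.

\begin{lemma}\label{lem:steer}
Assume $(C_{q+1})$ and $(O_{q+1})$. Let $W$ be a set of at most $M_q$ forms
with $S_{q+1}(w,J)\le1$, and let $U\subset G_q$ have at most $2^{q+2}M_q$
elements. Suppose that numbers $t_{kj}\in[0,1]$ satisfy, for $1\le k\le L$
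and $i,j\in U$,
\begin{align}
\|u_i-u_j\|_{q,J}\le\delta_k
&\quad\Longrightarrow\quad|t_{ki}-t_{kj}|\le2\eps,\label{eq:comp1}\\
\osc_Ju_j\le\delta_k
&\quad\Longrightarrow\quad|\varphi_k(u_j)-t_{kj}|\le6\eps\ \text{ on }J.
\label{eq:comp2}
\end{align}
Then for every $x_0\in J$ there is $x\in J$ such that
\begin{align*}
|w_{\ge q+1}(x)-w_{\ge q+1}(x_0)|&\le11M\eps&&(w\in W),\\
\Bigl|\sigma_q(u_j(x))-\frac{a_q}{L}\sum_{k=1}^Lt_{kj}\Bigr|
&\le7a_q\eps&&(j\in U).
\end{align*}
\end{lemma}

\begin{proof}
Let $T$ consist of the forms $u_j$ with $j\in U$ and $u_i-u_j$ with $i<j$
in $U$. The definition of $M_{q+1}$ gives $|T|+M_q\le M$. Call $k$
\emph{regular for $J$} if none of the numbers $\osc_Ju_j$ and
$\|u_i-u_j\|_{q,J}$, $i,j\in U$, lies in $(\delta_k,\delta_{k-1})$. At most
$M$ indices are not regular.

\medskip
\emph{A single move.} Let $\Gamma$ be a set of regular indices for which
\eqref{eq:comp1} holds. We find $x_1\in J$ with the following properties.
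\begin{itemize}
\item[(a)] $|w_{\ge q+1}(x_1)-w_{\ge q+1}(x_0)|\le11\eps$ for $w\in W$.
\item[(b)] If $k\in\Gamma$, $j\in U$ and $\delta_k<\osc_Ju_j\le\eps$, then
$|\varphi_k(u_j(x_1))-t_{kj}|\le5\eps$.
\item[(c)] If $k\in\Gamma$ and $d=u_i-u_j\in T$ satisfies $\osc_Jd\le\eps$
and $\|d\|_{q,J}>\delta_k$, then $|d(x_1)|_q>\delta_k$.
\end{itemize}

Put $T'=\{d\in T:\osc_Jd\le2\eps\}$ and
\[
\Psi(x)=\bigl((w_{\ge q+1}(x))_{w\in W},\ (d(x))_{d\in T'}\bigr).
\]
Since $2\eps\le a_{q+3}$, Lemma~\ref{lem:small} applies to every $d\in T'$
by \eqref{eq:acyclic}. Together with $(C_{q+1})$ for $W\cup T'$, it shows
that $\Psi(J)$ is $2\kappa_{q+1}$-convex. Recall that
$2\kappa_{q+1}\le\delta_L/2$.

We next choose a segment in the convex hull of $\Psi(J)$. For $d\in T'$
pick $x_d\in J$ with $|d(x_d)-d(x_0)|\ge\frac12\osc_Jd$, and put
\[
\lambda=\frac1M\sum_{d\in T'}\theta_d\bigl(\Psi(x_d)-\Psi(x_0)\bigr),
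\qquad\theta_d\in[0,1].
\]
Then $\Psi(x_0)+z\lambda$ lies in the convex hull for $0\le z\le1$. If the
$\theta_d$ are independent and uniform, each event
$|\lambda_d|<\eps\osc_Jd$ has probability at most $4M\eps$, as one sees by
conditioning on all variables except $\theta_d$. Since $4M^2\eps<1$, we may
fix $\lambda$ so that
\begin{equation}\label{eq:speed}
\eps\osc_Jd\le|\lambda_d|\le\osc_Jd\qquad(d\in T').
\end{equation}

Write $d^z=d(x_0)+z\lambda_d$, which is a point of the interval $d(J)$. The
set of $z\in[0,\eps]$ with $|d^z|_q<\eps^2|\lambda_d|$ has length at most
$2\eps^2$. Since $2M\eps^2<\eps$, some $z_0\in[0,\eps]$ avoids all these
sets. For $z_0\le z\le z_0+\eps^2/2$ we then have
$|d^z|_q\ge\frac12\eps^3\osc_Jd$. As $\|d\|_{q,J}\le|d^z|_q+\osc_Jd$, it
follows that $|d^z|_q\ge\frac13\eps^3\|d\|_{q,J}$. In particular, for these
$z$ and all $d\in T'$,
\begin{equation}\label{eq:sep}
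\|d\|_{q,J}\ge\delta_{k-1}\quad\Longrightarrow\quad
|d^z|_q\ge\tfrac13\delta_{k-1}^4\ge2\gamma_k .
\end{equation}

We now choose $z_k\in[z_{k-1},z_{k-1}+\gamma_k]$ for $k=1,\dots,L$. Any
such choice satisfies $z_L-z_k\le2\delta_k^5$ for $k\ge0$, so
\eqref{eq:sep} holds at all these points. If $k\notin\Gamma$, put
$z_k=z_{k-1}$. If $k\in\Gamma$, let
$U_k=\{j\in U:\delta_k<\osc_Ju_j\le\eps\}$. Take a maximal subset
$U_k'\subset U_k$ with $\|u_i-u_j\|_{q,J}>\delta_k$ for distinct
$i,j\in U_k'$. The forms $u_j$, $j\in U_k'$, and their differences belong
to $T'$. By regularity, \eqref{eq:speed} and \eqref{eq:sep}, we have
$\gamma_k\le|\lambda_{u_j}|\le1$, and the points $u_j^{z_{k-1}}$ are
pairwise at least $\gamma_k$ apart modulo $2^q$. Lemma~\ref{lem:pattern}
provides $z_k$ with
\[
|\varphi_k(u_j^{z_k})-t_{kj}|\le\gamma_k\le\eps\qquad(j\in U_k').
\]

Let $x_1\in J$ be such that $\Psi(x_1)$ is within $\delta_L/2$ of
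$\Psi(x_0)+z_L\lambda$. Property (a) follows from $z_L\le2\eps$ and
Lemma~\ref{lem:split}(iii). Property (c) follows from regularity and
\eqref{eq:sep}, because $2\gamma_k-\delta_L/2>\delta_k$. For $j\in U_k'$ we
have $|u_j(x_1)-u_j^{z_k}|\le\delta_k$, so the error in (b) is at most
$2\eps$ by \eqref{eq:delta}. Any other $i\in U_k$ satisfies
$\|u_i-u_j\|_{q,J}\le\delta_k$ for some $j\in U_k'$. By \eqref{eq:delta}
and \eqref{eq:comp1}, its error is at most $5\eps$. This proves (b).

\medskip
\emph{Iteration.} We maintain an interval $J$, a point $x_0\in J$, and a
set $\Gamma$ of indices for which \eqref{eq:comp1} and \eqref{eq:comp2}
hold on $J$. Initially $\Gamma=\{1,\dots,L\}$. Delete from $\Gamma$ the
indices that are not regular for $J$, and make a move.

Call $d\in T$ \emph{large} if $\osc_Jd>\eps$. If there are large forms,
shrink $J$ continuously towards $x_1$ until the least of their oscillations
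equals $\eps$. Call the resulting interval $J'$. It contains $x_1$ and has
fewer large forms. We check that \eqref{eq:comp1} and \eqref{eq:comp2} hold
on $J'$ for $k\in\Gamma$.

Suppose that $d=u_i-u_j$ has $\|d\|_{q,J'}\le\delta_k$. Since $d(J')$ is
connected, $\osc_{J'}d\le2\delta_k<\eps$, so $d$ was not large on $J$. By
(c), $\|d\|_{q,J}\le\delta_k$, and \eqref{eq:comp1} on $J$ applies.

Suppose that $\osc_{J'}u_j\le\delta_k$. Again $u_j$ was not large on $J$.
If $\osc_Ju_j\le\delta_k$, then \eqref{eq:comp2} on $J$ applies. Otherwise
(b) and \eqref{eq:delta} give $|\varphi_k(u_j)-t_{kj}|\le6\eps$ on $J'$.

Since also $S_{q+1}(w,J')\le1$, we may continue with $J'$ and $x_1$. After
at most $|T|+1\le M$ moves, we have made a move on an interval without
large forms. Let $x$ be its result. The first conclusion follows from (a).
By (b) and \eqref{eq:comp2}, $|\varphi_k(u_j(x))-t_{kj}|\le6\eps$ for all
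$j\in U$ and all $k$ remaining in $\Gamma$. At most $M^2\le\eps L$ indices
were deleted, and each has error at most $1$. Averaging over $k$ gives the
second conclusion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For $q\ge Q+N$ we have $w_{\ge q}=mx+b$ and $S_q(w,J)=|m||J|$, so both
statements hold. Assume them for $q+1$, and let $J$ and $W$ be given. Split
the coefficients of each $w\in W$ as in Lemma~\ref{lem:split}(ii), and let
$U$ be the union of the supports of the vectors $c'$. These are integer
vectors, so $|U|\le2^{q+2}M_q$. Also $a_q\|c'\|_1\le4$.

To prove $(C_q)$, take finitely many points $x^\nu\in J$ and weights
$\theta_\nu\ge0$ with sum $1$. By $(C_{q+1})$ there is $x_0\in J$ at which
each $w_{\ge q+1}$ is within $\kappa_{q+1}$ of
$\sum_\nu\theta_\nu w_{\ge q+1}(x^\nu)$. The numbers
\[
t_{kj}=\sum_\nu\theta_\nu\varphi_k(u_j(x^\nu))
\]
satisfy \eqref{eq:comp1} and \eqref{eq:comp2} by \eqref{eq:delta}. Let $x$
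be given by Lemma~\ref{lem:steer}. Adding the errors from the finer scales,
from $c'$ and from $c''$, we get
\[
\Bigl|w_{\ge q}(x)-\sum_\nu\theta_\nu w_{\ge q}(x^\nu)\Bigr|
\le(\kappa_{q+1}+11M\eps)+28\eps+\kappa_{q+1}\le100M\eps\le\kappa_q .
\]

To prove $(O_q)$, fix $w\in W$, and let $\xi$ attain the maximum defining
$D_q(w,J)$. Fix $x_*\in J$, and put $p_{kj}=\varphi_k(u_j(x_*))$ and
\[
t^\pm_{kj}=(1-|\xi_j|)\,p_{kj}+\max\{\pm\xi_j,0\}\in[0,1].
\]
Then $t^+_{kj}-t^-_{kj}=\xi_j$. These expressions are $1$-Lipschitz in each
of $p_{kj}$ and $\xi_j$, and equal $p_{kj}$ when $\xi_j=0$. Since
$\delta_k/\eps\le\eps$, conditions \eqref{eq:comp1} and \eqref{eq:comp2}
follow for both signs from \eqref{eq:delta} and \eqref{eq:feasible}.

Apply Lemma~\ref{lem:steer} to $t^+$, starting from a maximum point of
$w_{\ge q+1}$ on $J$, and to $t^-$, starting from a minimum point. Call the
results $x^+$ and $x^-$. By $(O_{q+1})$ and Lemma~\ref{lem:split}(ii),
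\begin{align*}
w_{\ge q+1}(x^+)-w_{\ge q+1}(x^-)
&\ge S_{q+1}(w,J)-\kappa_{q+1}-22M\eps,\\
w_q(x^+)-w_q(x^-)
&\ge a_q\sum_jc'_j\xi_j-56\eps-\kappa_{q+1}\\
&\ge a_qD_q(w,J)-56\eps-2\kappa_{q+1}.
\end{align*}
The sum of the two lower bounds is at least
$S_q(w,J)-100M\eps\ge S_q(w,J)-\kappa_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Since $\tau_r\to\tau$ uniformly and $\tau$ is uniformly continuous, the
truncated networks converge uniformly to the original one as $Q\to\infty$.
Both conclusions are preserved under uniform limits on $J$. We may
therefore work with a truncated network for which $Q>q$ and
$\osc_JF<a_{q+3}$.

Now $G_{q+1}$ contains all indices. Lemma~\ref{lem:small} gives
$S_{q+1}(F,J)\le1$ and $\osc_J(F-F_{\ge q+1})\le\kappa_{q+1}$. Moreover,
$S_{q+1}(x,J)=|J|\le1$. The assertion on the graph follows from $(C_{q+1})$
with $W=\{x,F\}$. Inequality \eqref{eq:slope} follows from $(O_{q+1})$ and
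$S_{q+1}(F,J)\ge|m||J|$.
\end{proof}

\section{Failure of universality in the uniform norm}

We can now put the two halves together. Below, H\"older continuous means
H\"older continuous with some exponent $\alpha\in(0,1]$.

\begin{theorem}\label{thm:main}
There is a bounded, uniformly continuous function $\sigma:\R\to\R$ with the
following properties for every $n\ge1$.
\begin{itemize}
\item[(i)] For every compact $K\subset\R^n$, every finite Borel measure
$\mu$ on $K$ and every $1\le p<\infty$, the class $\mathcal Z_\sigma(K)$ is
dense in $L^p(\mu)$.
\item[(ii)] Let $K\subset\R^n$ be compact and convex with nonempty
interior, and let $f$ be H\"older continuous on $K$. Then $f$ is a uniform
limit of networks \eqref{eq:net} if and only if it is affine. It lies in
the uniform closure of $\mathcal Z_\sigma(K)$ if and only if
$f(x)=m\cdot x+b$ with $m\in\Z^n$ and $b\in\R$.
\item[(iii)] Every $F\in\mathcal Z_\sigma([0,1])$ satisfies
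$\max_{0\le x\le1}|F(x)-x/2|\ge1/64$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\sigma$ from \eqref{eq:sigma}. Part (i) follows from
Theorem~\ref{thm:mean}.

In (ii), every affine function is a network \eqref{eq:net}. The group
$\mathcal Z_\sigma(K)$ contains the coordinates and the dense set of
constants $\Z+\sigma(0)\Z$. This proves both sufficiency statements.

Conversely, let $f$ be a uniform limit of networks \eqref{eq:net}. The
restriction of such a network to a segment is a network of the same kind in
one variable. To show that $f$ is affine, we may therefore assume that $K$
is an interval. Let $|f(x)-f(x')|\le C|x-x'|^\alpha$ with $C>0$, and fix an
interior point $x$. For small $h>0$, put $J=[x-h,x+h]$ and define $q\ge1$
by
\[
a_{q+4}\le C(2h)^\alpha<a_{q+3}.
\]
Theorem~\ref{thm:convex} applies to all networks close enough to $f$, so
the graph of $f$ over $J$ is $2\kappa_{q+1}$-convex. Comparing the midpoint
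of its chord with a nearby point of the graph gives
\[
|f(x-h)+f(x+h)-2f(x)|\le4\kappa_{q+1}+2C(2\kappa_{q+1})^\alpha .
\]
By \eqref{eq:kappa} and the definition of $M_q$, we have
$\kappa_{q+1}\le2^{-2^q}$, whereas $h$ is at least a constant multiple of
$2^{-q/\alpha}$. The right-hand side is thus $o(h^2)$. By the classical
lemma of Schwarz \cite{Zygmund}, a continuous function whose second
symmetric derivative vanishes throughout an interval is affine. Hence $f$
is affine.

Now let $f$ be a uniform limit of $F_\nu\in\mathcal Z_\sigma(K)$. Restrict
all functions to a segment parallel to a coordinate axis, on which that
coordinate ranges over an interval $J$ with $0<|J|\le1$. There
$f(x)=\lambda x+b$, and $F_\nu$ is a network \eqref{eq:net} in which $\ell$
has an integer slope $m_\nu$. Suppose that $\lambda\notin\Z$. Choose $q$
with $a_{q+3}+2\kappa_{q+1}<|J|$. By Dirichlet's approximation theorem,
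there are integers $k\ge1$ and $l$ with
\[
|k\lambda-l|<\min\{a_{q+3},\dist(\lambda,\Z)\}.
\]
For large $\nu$, the network $kF_\nu-lx$ has oscillation less than
$a_{q+3}$ on $J$. The slope of its affine part is
$km_\nu-l=k(m_\nu-\lambda)+(k\lambda-l)$, a nonzero integer. This
contradicts \eqref{eq:slope} and completes the proof of (ii).

If (iii) failed, the network $2F-x$ would have oscillation less than
$1/16=a_4$ on $[0,1]$. Its affine part has odd slope, so \eqref{eq:slope}
with $q=1$ would give $1\le1/16+2\kappa_2$, which is false.
\end{proof}

The statements about $\mathcal Z_\sigma$ remain true, with the same proof,
when all affine edge functions with integer slopes are admitted. On the
other hand, $\sigma$ is bounded and nonconstant, hence nonpolynomial, so
$\{0,1,t,-t,t/2,\sigma\}$ is universal by \cite[Theorem~6.1]{Ism1}. The
networks with and without the edge function $t/2$ thus have the same
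closure on every finite set and in every $L^p(\mu)$, but only the former
can approximate $x^2$ uniformly on an interval.

\medskip

\textbf{Remark.} Functions satisfying (i) and (ii) are dense in $C(\R)$ for
locally uniform convergence. Indeed, one may take any $2^{q_0}$-periodic
Lipschitz function as $\tau_{q_0}$ and begin the construction at stage
$q_0+1$. The proofs of (i) and (ii) involve only large $q$, and use only
that $\tau_q$ is Lipschitz and $2^q$-periodic, together with the choices
made at the stages actually performed. The resulting $\sigma$ differs from
$\tau_{q_0}$ by at most $2^{-q_0}+|c_0|$, and $c_0$ can be as small as we
wish. So on any bounded interval, $\sigma$ can be taken arbitrarily close
to the SiLU function used in \cite{Liu}.

\medskip

By Theorem~\ref{thm:main}(ii), our function $\sigma$ is not H\"older
continuous on any interval on which it is non-affine.
Theorem~\ref{thm:regular} excludes examples with H\"older exponent greater
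than $1/2$. We do not know whether examples exist with some exponent
$\alpha\le1/2$, or whether $1/2$ is the exact threshold above which finite
sets decide universality.

\end{document}
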